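# Mapping kernels defined over uncountable mapping systems: a criterion for positive definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mapping kernel adds up the values of a primitive kernel over the pairs selected by a mapping system. For countable symmetric systems, Shin (2011) proved that this operation preserves positive definiteness exactly when the system is transitive. We remove the countability assumption, replacing the sums by integrals against an arbitrary symmetric family of σ-finite measures on standard Borel spaces. The primitive kernel need only be integrable, with its diagonal dominated by a Borel function. We prove that positive definiteness is always preserved if and only if the system can be approximated, in a weighted total variation sense, by means of random finite positive semidefinite matrices whose off-diagonal entries avoid its null sets. The approximation error equals the worst violation of positivity by a suitably bounded kernel. For restrictions of transitive systems, the criterion becomes transitivity together with amenability. Examples show that transitivity alone is neither sufficient nor necessary in general. It remains sufficient for continuous primitive kernels on separable metric spaces, evaluated through Borel maps.

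**Keywords:** kernel, mapping system, positive definiteness, amenability

## 1. Introduction

The convolution kernel of Haussler (1999) compares two objects by comparing all pairs of their parts. The mapping kernel of Shin and Kuboyama (2008) compares only selected pairs. Its theory covers finitely or countably many pairs, although Shin (2011) names continuous applications as a reason to go beyond finite sums. In this paper we determine what replaces his criterion when the pairs form a continuum.

We first recall the countable theory. Kernels are real and symmetric, and *positive definite* means that all Gram matrices are positive semidefinite. Each object $x\in\mathcal X$ has a set of parts $\mathcal X'_x$. A *mapping system* is a family of sets $M_{x,y}\subseteq\mathcal X'_x\times\mathcal X'_y$. An *evaluation system* consists of a set $\mathcal X'$, a kernel $\kappa$ on it, and maps $\gamma_x:\mathcal X'_x\to\mathcal X'$; it is called positive definite when $\kappa$ is. The mapping kernel is

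$$K(x,y)=\sum_{(s,t)\in M_{x,y}}\kappa(\gamma_x(s),\gamma_y(t)).$$

**Definition 1** *A mapping system is* symmetric *if $(s,t)\in M_{x,y}$ implies $(t,s)\in M_{y,x}$. A symmetric system is* transitive *if $(s,t)\in M_{x,y}$ and $(t,u)\in M_{y,z}$ imply $(s,u)\in M_{x,z}$.*

**Theorem 2 (Shin (2011), Theorem 6)** *A symmetric mapping system with countable $M_{x,y}$ is transitive if and only if $K$ is positive definite for every positive definite evaluation system whose sums converge absolutely.*

The finite case is due to Shin and Kuboyama (2008). We treat symmetry as a hypothesis because real kernels cannot always detect it. With one object and $M_{x,x}=\{(a,a),(a,b),(b,b)\}$, for instance, $K(x,x)$ is always nonnegative.

We go beyond Theorem 2 in two steps.

1. Our main theorem (Theorem 8) gives a necessary and sufficient condition for every symmetric family of σ-finite measures on standard Borel spaces. The measures may be weighted, infinite, or singular with respect to every product measure.
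2. For restrictions of transitive systems, we identify the condition as transitivity together with amenability (Theorem 12). In particular, an unweighted system in which each part has countably many partners preserves positive definiteness exactly when, on each finite set of objects and up to null sets, it is an increasing union of transitive Borel systems in which each part has finitely many partners (Corollary 16). Theorem 2 is the case of countably many parts.

The second step has close relatives in harmonic analysis. For a discrete group, nonnegativity of the sum of every summable positive definite function is a condition going back to Godement (1948), and it is equivalent to amenability (see Greenleaf, 1969). Anantharaman-Delaroche and Renault (2000) characterize amenable measured groupoids by weak containment of the trivial representation. Chakraborty et al. (2025) prove a version of the spectral criterion of Kesten (1959) for discrete probability measure-preserving groupoids. Lemmas 13 and 15 adapt these ideas. Those results start from a group or groupoid, whereas the main theorem assumes no such structure.

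The proof of the main theorem combines Hahn–Banach separation, which Lovász (2021) used for flow problems on measures on a square, with a dichotomy from optimal transport due to Beiglböck et al. (2009). Its key step is an extension lemma, which turns a function known only almost everywhere into a kernel that is positive definite everywhere.

## 2. Extension to measured mapping systems

This section defines the kernels and states the main theorem, which is proved in Section 3.

### 2.1. Conditions for convergence

From now on, each $\mathcal X'_x$ is a standard Borel space. The set $\mathcal X$ is arbitrary. Integrability always refers to the completion of the measure.

**Definition 3** *A* measured mapping system *is a family of σ-finite Borel measures $m_{x,y}$ on $\mathcal X'_x\times\mathcal X'_y$ such that exchanging the coordinates carries $m_{x,y}$ to $m_{y,x}$.*

**Definition 4** *An evaluation system is* converging *if every integral*

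$$K(x,y)=\int\kappa(\gamma_x(s),\gamma_y(t))\,dm_{x,y}(s,t)$$

*converges absolutely, and every function $s\mapsto\kappa(\gamma_x(s),\gamma_x(s))$ is bounded above by a real-valued Borel function.*

The second requirement is automatic when $\kappa$ is bounded, when the integrands are Borel, or when the sets of parts are countable.

For a finite set $\mathcal X_0\subseteq\mathcal X$, let $S$ be the disjoint union of the $\mathcal X'_x$ with $x\in\mathcal X_0$, and put $m=\sum_{x,y\in\mathcal X_0}m_{x,y}$. This is a symmetric σ-finite measure on $S^2$. We call $(S,m)$ a *block*. A *test kernel* is an $m$-integrable positive definite kernel $k:S^2\to[-1,1]$. The block is *positive* if $\int k\,dm\ge0$ for all test kernels.

We will use the following *truncation* several times. Suppose that $k$ is positive definite and $m$-integrable, and that $k(s,s)\le\beta(s)$ with $\beta$ real and Borel. Then

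$$k_n(s,t)=n^{-1}k(s,t)\,1_{\{\beta(s)\le n\}}1_{\{\beta(t)\le n\}}$$

is a test kernel, Borel if $k$ is, and $n\int k_n\,dm\to\int k\,dm$.

**Proposition 5** *The kernel $K$ is positive definite for every positive definite converging evaluation system if and only if every block is positive.*

**Proof** Given real numbers $c_x$ for $x\in\mathcal X_0$, put $k(s,t)=c_xc_y\kappa(\gamma_x(s),\gamma_y(t))$ on $\mathcal X'_x\times\mathcal X'_y$. This kernel is positive definite, and $\sum c_xc_yK(x,y)=\int k\,dm$. If the block is positive, truncation shows that this number is nonnegative. Symmetry of $K$ follows from Definition 3.

Conversely, let $k$ be a test kernel. Following Shin (2011), adjoin a point $\bullet$ to $S$ and extend $k$ by zero to obtain $\kappa$. Let $\gamma_x$ be the inclusion for $x\in\mathcal X_0$ and the constant $\bullet$ otherwise. This system is positive definite and converging, so $\int k\,dm=\sum_{x,y\in\mathcal X_0}K(x,y)\ge0$. ∎

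### 2.2. Main theorem

Shin's proof exhausts a countable system by finite ones. Finite subsets of a continuum may all be null, so we choose them at random and take the mean.

**Definition 6** *A* random finite system *$\Pi$ in a block $(S,m)$ consists of a random integer $n\ge1$, random points $s_1,\dots,s_n\in S$, and a random positive semidefinite $n\times n$ matrix $A$, with $\mathbb E\sum_{i,j}|A_{ij}|<\infty$. It is* subordinate *to $m$ if, for each $m$-null Borel set $N$, almost surely*

$$A_{ij}=0\quad\text{whenever } i\ne j\text{ and }(s_i,s_j)\in N.$$

*Its* mean *is the finite signed measure $\nu_\Pi=\mathbb E\sum_{i,j}A_{ij}\delta_{(s_i,s_j)}$.*

For subordinate $\Pi$, write the Lebesgue decomposition of the mean as

$$\nu_\Pi=h_\Pi\,m+d_\Pi .$$

Only the terms with $i=j$ contribute to the singular part $d_\Pi$. Hence $d_\Pi$ is a nonnegative measure on the diagonal. We denote its mass by $\|d_\Pi\|$.

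**Definition 7** *A* gauge *is a symmetric $m$-integrable Borel function $g:S^2\to[0,1]$. Put*

$$\Delta(g)=\inf_\Pi\left(\int|1-h_\Pi|\,g\,dm+\|d_\Pi\|\right),$$

*where $\Pi$ ranges over the subordinate random finite systems. The block is* finitely approximable *if $\Delta(g)=0$ for every gauge.*

When $m$ is finite, it suffices to take $g=1$. The condition then says that $m$ is a limit in total variation of means of subordinate random finite systems.

**Theorem 8** *For any measured mapping system, statements 1 and 2 are equivalent.*

1. *Every block is finitely approximable.*
2. *Every positive definite converging evaluation system yields a positive definite mapping kernel.*

*Whether or not they hold, every gauge $g$ on every block satisfies*

$$\Delta(g)=\max\left\{-\int k\,dm\ :\ k\text{ is a test kernel and }|k|\le g\ \ m\text{-a.e.}\right\}.\tag{1}$$

## 3. A proof of Theorem 8

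By Proposition 5, we may work in one block. Each implication comes from one of the two inequalities in (1).

### 3.1. 1 implies 2

Let $k$ be a test kernel with $|k|\le g$ almost everywhere, and let $\Pi$ be subordinate. Choose a symmetric null Borel set $N$ outside which $k$ is Borel. Let $\tilde k$ equal $k$ outside $N$ and $1$ on $N$.

Almost surely, replacing $k$ by $\tilde k$ in $\sum A_{ij}k(s_i,s_j)$ changes no term with $i\ne j$ and decreases no term with $i=j$. The original sum is nonnegative, being the trace of a product of two positive semidefinite matrices. Taking the expectation of the new sum gives

$$0\le\int\tilde k\,d\nu_\Pi\le\int k\,dm+\int|1-h_\Pi|\,g\,dm+\|d_\Pi\|.$$

Thus $-\int k\,dm\le\Delta(g)$. For any test kernel we may take $g=|\tilde k|$, so a finitely approximable block is positive.

### 3.2. 2 implies 1

We use the following consequence of the duality theorem of Kellerer (1984).

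**Proposition 9 (Beiglböck et al. (2009), Proposition 2.1)** *Let $Y_1,\dots,Y_r$ be Polish spaces with Borel probability measures $\mu_1,\dots,\mu_r$, and let $B\subseteq\prod Y_i$ be Borel. Then one of the following holds.*

- *There are $\mu_i$-null sets $N_i$ such that every $y\in B$ has $y_i\in N_i$ for some $i$.*
- *Some probability measure with marginals $\mu_1,\dots,\mu_r$ gives $B$ positive mass.*

The cited statement has $r\ge2$; the case $r=1$ is trivial. Beiglböck et al. use it to remove all violations of cyclical monotonicity by deleting one null set. We use it in the same way to remove all obstructions to positive semidefinite completion.

**Lemma 10** *Let $m\neq0$, and let $f:S^2\to[-1,1]$ be symmetric and Borel. Suppose that*

$$\int f h_\Pi\,dm+\|d_\Pi\|\ge0\tag{2}$$

*for every subordinate $\Pi$. Then $f$ agrees $m$-almost everywhere with a positive definite kernel $k:S^2\to[-1,1]$.*

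**Proof** *Step 1: deleting a null set.* A *pattern* consists of an integer $n$, a symmetric set $G\subseteq\{1,\dots,n\}^2$, and a rational positive semidefinite $n\times n$ matrix $A$ whose off-diagonal entries vanish outside $G$. A tuple $(s_1,\dots,s_n)$ *violates* the pattern if

$$\sum_{(i,j)\in G}A_{ij}f(s_i,s_j)+\sum_{i:(i,i)\notin G}A_{ii}<0.\tag{3}$$

No tuple does so when $G$ is empty. For a pattern with $G\neq\emptyset$, let $B\subseteq(S^2)^G$ consist of the families $((s_i,s_j))_{(i,j)\in G}$ obtained from violating tuples. The set $B$ is Borel, since it is defined by equalities between coordinates and by (3). Apply Proposition 9, giving each factor $S^2$ a probability measure equivalent to $m$.

Suppose that the second alternative holds. Condition the resulting measure on $B$ and read off the points $s_i$, using a fixed point for each index absent from $G$. We obtain a random violating tuple in which every pair $(s_i,s_j)$ with $(i,j)\in G$ has a law absolutely continuous with respect to $m$. Together with $A$, it forms a subordinate system $\Pi$.

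The left side of (2) is the value at $\nu_\Pi$ of the linear functional

$$\nu\longmapsto\int f\,d\nu_{\rm ac}+\nu_{\rm sing}(S^2).$$

On the law of $(s_i,s_j)$ with $(i,j)\in G$, this functional equals $\mathbb Ef(s_i,s_j)$. On any probability measure it is at most $1$. Hence the left side of (2) is at most the expectation of the left side of (3), which is negative. This is a contradiction.

The first alternative therefore holds for every pattern. There are countably many patterns, so we obtain one symmetric null Borel set $N$ with the following property: whenever a tuple violates a pattern $(n,G,A)$, some $(i,j)\in G$ has $(s_i,s_j)\in N$.

*Step 2: completion on finite sets.* We use the standard duality for matrix completion. Take distinct points $s_1,\dots,s_n$ and put $G=\{(i,j):(s_i,s_j)\notin N\}$. Let $W$ be the space of symmetric matrices supported on the union of $G$ and the diagonal, with the trace inner product. Define $F\in W$ by $F_{ij}=f(s_i,s_j)$ on $G$ and $F_{ii}=1$ when $(i,i)\notin G$.

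By Step 1, $\langle A,F\rangle\ge0$ for every rational positive semidefinite $A\in W$. Approximating $A+\varepsilon I$ by rational matrices in $W$ extends this to every positive semidefinite $A\in W$.

Let $C$ be the orthogonal projection of the positive semidefinite cone onto $W$. It is closed, because the projection retains the diagonal, which bounds all entries of a positive semidefinite matrix. Its dual cone in $W$ consists of the positive semidefinite members of $W$. The bipolar theorem gives $F\in C$. So some positive semidefinite matrix agrees with $F$ on $G$ and on the diagonal. Its diagonal entries are at most $1$, so all its entries lie in $[-1,1]$.

*Step 3: compactness.* For finite $T\subseteq S$, consider the functions in $[-1,1]^{S\times S}$ that are positive definite kernels on $T$ and agree with $f$ on $T^2\setminus N$. These sets are closed in the product topology. By Step 2 they have the finite intersection property. Tychonoff's theorem gives a common element $k$, which is positive definite and equals $f$ outside $N$. ∎

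We now show that some test kernel attains $\Delta=\Delta(g)$ in (1). If $\Delta=0$, take $k=0$. Suppose that $\Delta>0$, so that $m\ne0$. Give $L^1(gm)\oplus\mathbb R$ the sum norm, and put

$$\mathcal C=\{(h_\Pi,\tau):\Pi\text{ is subordinate and }\tau\ge\|d_\Pi\|\}.$$

This is a convex cone, since we can rescale $A$ and can choose between two systems by tossing a coin. Its distance from $(1,0)$ is $\Delta$.

Separate $\mathcal C$ from the open ball of radius $\Delta$ about $(1,0)$. This yields a functional of norm one that is nonnegative on $\mathcal C$ and at most $-\Delta$ at $(1,0)$. It has the form

$$(h,\tau)\longmapsto\int fh\,dm+c\tau,$$

where $f$ is Borel, $|f|\le g$ and $|c|\le1$. Since $m$, $g$ and all $h_\Pi$ are symmetric, we may replace $f$ by its symmetrization. Then $\int f\,dm\le-\Delta$, and (2) holds because $c\le1$.

Lemma 10 provides a test kernel $k$ with $|k|\le g$ almost everywhere and $\int k\,dm\le-\Delta$. Together with Section 3.1, this proves (1). In a positive block the right side of (1) is zero, so the block is finitely approximable. ∎

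## 4. Transitivity and amenability

We next identify the finitely approximable blocks among those that most resemble the systems of Theorem 2.

### 4.1. Transitivity theorem

**Definition 11** *A* presentation *of a symmetric σ-finite measure $m$ on $S^2$ consists of a Borel equivalence relation $R$ on a Borel set $D\subseteq S$, a σ-finite measure $\mu$ on $D$, and measures $\lambda_s$ for $s\in D$, subject to three conditions.*

- *Each $\lambda_s$ is carried by the class of $s$, and $\lambda_s=\lambda_t$ for $(s,t)\in R$.*
- *For some Borel $p:R\to(0,\infty)$, the measures $P_s=p(s,\cdot)\lambda_s$ form a Borel family of probability measures.*
- *$m(ds,dt)=\mu(ds)\lambda_s(dt)$.*

*We call $m$* transitive *if it has a presentation. A presentation is* amenable *if there are Borel functions $\xi_n:R\to[0,\infty)$ with $\|\xi_n(s,\cdot)\|_{L^2(\lambda_s)}=1$ and*

$$\|\xi_n(s,\cdot)-\xi_n(t,\cdot)\|_{L^2(\lambda_s)}\to0\quad\text{for }m\text{-almost every }(s,t).$$

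These are the usual notions of a Haar system and of Reiter's condition (Anantharaman-Delaroche and Renault, 2000).

For the counting measure on a countable symmetric relation, the definition agrees with Definition 1. Indeed, a transitive relation is presented by counting measures. Conversely, in any presentation, if $(s,t)$ and $(t,u)$ have positive mass, then $\lambda_s=\lambda_t$ gives $(s,u)$ positive mass.

A countable mapping system selects a subset of all pairs. The next theorem likewise treats subsets of a transitive system, such as a product measure $\mu\otimes\mu$.

**Theorem 12** *Let $(S,m)$ be a block with $m=1_Mm_0$, where $m_0$ is transitive and $M$ is a symmetric Borel set. The following are equivalent.*

1. *The measure $m$ is transitive and has an amenable presentation.*
2. *The block is positive, or equivalently finitely approximable.*
3. *$\int k\,dm\ge0$ for every Borel test kernel $k$.*

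*In that case, every presentation of $m$ is amenable.*

Statement 2 implies statement 3 trivially. The rest follows from Lemmas 13–15, for which we first collect some facts.

In a presentation, $\lambda_s=P_s/p(s,\cdot)$, so integrals of Borel functions against $\lambda_s$ are Borel in their parameters. The σ-finite measures

$$m^{(j)}(ds_1,\dots,ds_j)=\mu(ds_1)\lambda_{s_1}(ds_2)\cdots\lambda_{s_1}(ds_j)$$

are invariant under all permutations of the coordinates. Tonelli's theorem permutes $s_2,\dots,s_j$, while symmetry of the presented measure and $\lambda_{s_1}=\lambda_{s_2}$ allow us to exchange $s_1$ and $s_2$. In particular, a $\mu$-null set may be ignored in every coordinate.

We also fix a countable algebra generating the Borel sets of $S$. The countable family $\mathcal D$ of its rational simple functions is dense in $L^2$ of every finite Borel measure.

**Lemma 13** *A block with an amenable presentation is positive.*

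**Proof** Let $k$ be a test kernel. We first recall the classical sampling argument showing that $\iint k\,d\nu\,d\nu\ge0$ whenever $\nu$ is σ-finite and $k$ is $\nu\otimes\nu$-integrable. If $\nu$ is a probability measure, summing the Gram matrix of $r$ independent points gives $r+r(r-1)\iint k\,d\nu\,d\nu\ge0$, and we let $r\to\infty$. The general case follows by exhausting $S$ with sets of finite measure.

The functions $\varphi_n(s,t)=\int\xi_n(s,u)\xi_n(t,u)\lambda_s(du)$ lie in $[0,1]$ and tend to $1$ almost everywhere. Put $\nu_{n,u}=\xi_n(\cdot,u)\lambda_u$. Symmetry of $m^{(3)}$ and Fubini's theorem give

$$\int k\varphi_n\,dm=\int\left(\iint k\,d\nu_{n,u}\,d\nu_{n,u}\right)\mu(du)\ge0.$$

The use of completions is harmless here, since an $m$-null Borel set is $\lambda_u\otimes\lambda_u$-null for almost every $u$. Dominated convergence finishes the proof. ∎

**Lemma 14** *Under the hypothesis of Theorem 12, statement 3 implies that $m$ is transitive.*

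**Proof** Take a presentation of $m_0$ and form $m_0^{(j)}$ from it. We may assume $M\subseteq R$. Put $q=\min(p,1)$ and $\nu_u=q(u,\cdot)\lambda_u$. The measure $\nu_u$ is equivalent to $\lambda_u$ and has mass at most $1$.

For $f\in\mathcal D$ and a Borel set $U\subseteq D$ with $\mu(U)<\infty$, let $\xi(s,u)=1_U(u)q(u,s)f(s)$. By symmetry, $\int\xi^2dm_0<\infty$. Thus $\xi(s,\cdot)\in L^2(\lambda_s)$ for $s$ in a conull Borel set. For related points $s,t$ of that set, put $k(s,t)=\langle\xi(s,\cdot),\xi(t,\cdot)\rangle$, and put $k=0$ elsewhere.

This Borel kernel is positive definite, and $\int|k|\,dm_0\le\mu(U)\|f\|_\infty^2$. By truncation,

$$0\le\int k\,dm=\int_U\left(\iint1_M(s,t)f(s)f(t)\,\nu_u(ds)\nu_u(dt)\right)\mu(du).$$

For almost every $u$, the inner integral is therefore nonnegative for all $f\in\mathcal D$, and hence for all $f\in L^2(\nu_u)$.

Fix such a $u$, and take refining finite partitions that generate the Borel sets. Average $1_M$ with respect to $\nu_u\otimes\nu_u$ over products of cells of positive measure. The resulting step kernels $r_n$ are positive definite and take values in $[0,1]$. They converge to $1_M$ almost everywhere by the martingale theorem. Testing with the vector $(1,-1,1)$ gives

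$$r_n(s,t)+r_n(t,v)-r_n(s,v)\le\tfrac32.$$

Consequently the set

$$T=\{(s,t,v):(s,t)\in M,\ (t,v)\in M,\ (s,v)\notin M\}$$

is $\lambda_u^{\otimes3}$-null. Integrating in $u$, and using symmetry of $m_0^{(4)}$ and $\lambda_s\ne0$, we obtain

$$m_0^{(3)}(T)=0.\tag{4}$$

Write $M_s=\{t:(s,t)\in M\}$ and $\lambda'_s=1_{M_s}\lambda_s$. Define the Borel equivalence relation

$$R'=\{(s,t)\in R:\lambda_s(M_s\triangle M_t)=0\}.$$

Equation (4), together with its version with $s$ and $t$ exchanged, shows that $m$ is carried by $R'$.

Let $D'$ be the set of $s$ for which $\lambda'_s$ is nonzero and carried by the $R'$-class of $s$. It is Borel and $R'$-invariant, and $\lambda'_s=0$ for almost every $s\in D\setminus D'$. The restrictions of $R'$, $\mu$ and $\lambda'$ to $D'$ thus present $m$, with $p'(s,t)=p(s,t)/P_s(M_s)$. ∎

**Lemma 15** *If $m$ has a presentation that is not amenable, then $\int k\,dm<0$ for some Borel test kernel $k$.*

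Lemma 15 is proved in Appendix A. This completes the proof of Theorem 12.

### 4.2. Two consequences

Call a block *unweighted with countable sections* if

$$\int F\,dm=\int\sum_{t\in M_s}F(s,t)\,\mu(ds)\qquad(F\ge0\text{ Borel}),$$

where $\mu$ is σ-finite and $M\subseteq S^2$ is a symmetric Borel set with every $M_s$ countable. As for every block, $m$ is assumed symmetric.

We need the theorem of Connes, Feldman and Weiss (1981), in the following form (see Kechris and Miller, 2004, Theorem 10.1). If an amenable presentation has countable classes with counting measures, then on a conull Borel set its relation is an increasing union of Borel equivalence relations with finite classes.

**Corollary 16** *An unweighted block with countable sections is positive if and only if, for some $\mu$-conull Borel set $S_0$, the relation $M\cap S_0^2$ is the union of an increasing sequence of symmetric transitive Borel relations with finite sections.*

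**Proof** By the Lusin–Novikov theorem, $M$ is a countable union of graphs of partial Borel injections. Symmetry of $m$ implies that each of them preserves $\mu$. The equivalence relation generated by $M$ is a countable disjoint union of graphs of restrictions of their compositions, including the identity. With $\mu$ and the counting measures on its classes, it therefore presents a symmetric σ-finite measure $m_0$. For $p$, give the $i$-th graph weight $2^{-i}$ and normalize. Since $m=1_Mm_0$, Theorem 12 applies.

Suppose that the block is positive. By (4), the points that begin a triple in $T$ lie in a null Borel set. After its removal, which does not change $m$, the relation $M$ is an equivalence relation on $\{s:(s,s)\in M\}$. Its presentation by counting measures is amenable by Theorem 12, so the Connes–Feldman–Weiss theorem applies.

Conversely, suppose that the increasing sequence is given. Add the diagonal of $\{s\in S_0:(s,s)\in M\}$ to each member, and let $\xi_n(s,\cdot)$ be the normalized indicator of the class of $s$ in the $n$-th relation. For $(s,t)\in M\cap S_0^2$, the functions $\xi_n(s,\cdot)$ and $\xi_n(t,\cdot)$ eventually coincide. Lemma 13 applies. ∎

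This contains Theorem 2. There, a finite set of objects involves only countably many parts, $\mu$ is the counting measure, and every symmetric transitive relation is the increasing union of its restrictions to finite sets.

Amenability is not needed for continuous primitive kernels such as the Gaussian kernel.

**Corollary 17** *Suppose that every block is transitive. Let a positive definite converging evaluation system have a separable metric space $\mathcal X'$, a continuous kernel $\kappa$, and Borel maps $\gamma_x$. Then $K$ is positive definite.*

**Proof** The kernel $k$ in the proof of Proposition 5 has the form $\langle\Phi(s),\Phi(t)\rangle$, where $\Phi$ is a Borel map into a separable Hilbert space. Cover the nonzero vectors by countably many balls with centers $v_i\ne0$ and radii $\|v_i\|/4$. Fix a presentation, and let $B_i\subseteq D$ be the preimages of these balls. On $B_i^2$ we have $k\ge\frac7{16}\|v_i\|^2$, so $m(B_i^2)<\infty$.

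The invariant set $Z_i=\{s:\lambda_s(B_i)=\infty\}$ therefore satisfies $\mu(Z_i\cap B_i)=0$. By symmetry,

$$0=m\big(D\times(Z_i\cap B_i)\big)=\int_{Z_i}\lambda_s(B_i)\,\mu(ds),$$

and hence $\mu(Z_i)=0$.

Let $D_0$ be the invariant Borel set on which all $\lambda_s(B_i)$ are finite and at least one is positive. Outside $D_0^2$, the kernel $k$ vanishes almost everywhere. For $s\in D_0$, the function

$$\sum_i2^{-i}(1+\lambda_s(B_i))^{-1/2}\,1_{B_i}$$

is a nonzero element of $L^2(\lambda_s)$ that depends only on the class of $s$. Normalizing it shows that the presentation restricted to $D_0$ is amenable. Lemma 13 and truncation give $\int k\,dm\ge0$. ∎

### 4.3. Examples

Each example has a single object $x$, so there is one block and $K(x,x)=\int k\,dm$.

#### 4.3.1. Transitivity is not sufficient

Let $\Gamma$ be the free group on two generators, and let $\Sigma$ consist of the generators and their inverses. Give $\{\pm1\}^\Gamma$ the uniform product measure $\mu$. Let $S$ be the invariant conull Borel set on which the shift action is free. A part is thus an infinite rooted tree with labelled vertices.

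Let $M$ match two parts when they lie in the same orbit, that is, when they differ by a change of root. This relation is transitive. Since the action preserves $\mu$, it defines an unweighted block with countable sections. Put

$$k(s,s)=2\sqrt3,\qquad k(s,\sigma s)=-1\quad(\sigma\in\Sigma),$$

and $k=0$ elsewhere. The adjacency operator of the 4-regular tree has norm $2\sqrt3$ (Kesten, 1959). So $k$ is positive definite on each orbit, and hence on $S$. It is also bounded, Borel and integrable. Yet

$$K(x,x)=2\sqrt3-4<0.$$

#### 4.3.2. Positive semidefinite weights are not sufficient

For a finite weighted system, the Schur product theorem shows that it suffices to test kernels of rank one. This fails for finite measures on a continuum. On the same space, and for $c\ge0$, define

$$\int F\,dm_c=\int\Big(c\,F(s,s)+\sum_{\sigma\in\Sigma}F(s,\sigma s)\Big)\mu(ds).$$

Since $\Gamma$ is torsion-free, it freely permutes the nonconstant finite products of coordinates. These form an orthonormal basis of the complement of the constants in $L^2(\mu)$, which is therefore a sum of copies of $\ell^2(\Gamma)$. It follows that $\int f(s)f(t)\,dm_c\ge0$ for every $f\in L^2(\mu)$ as soon as $c\ge2\sqrt3$.

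The block, however, is positive exactly when $c\ge4$. For necessity, put $k(s,\theta s)=(-1)^{|\theta|}$, where $|\theta|$ is the word length of $\theta\in\Gamma$, and put $k=0$ between different orbits. This kernel is positive definite of rank one on each orbit, and its integral is $c-4$.

For sufficiency, choose $s$ with law $\mu$ and, independently, $\sigma$ uniformly from $\Sigma$. The points $(s,\sigma s)$ and the matrix

$$\begin{pmatrix}c-2&2\\2&2\end{pmatrix}$$

form a subordinate random finite system with mean $m_c$. Theorem 8 applies.

#### 4.3.3. Transitivity is not necessary

Let $S=[0,1]^2$, and match two points when they share a row or a column. Define $m$ by integrating over $s$ with respect to area, and over the cross $M_s$ with respect to length. Then $m$ is the sum of a row system and a column system. Each has an amenable presentation with $\xi_n=1$, so the block is positive.

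In a presentation of $m$, uniqueness of disintegration would force $\lambda_s$ to be proportional to length on $M_s$ for almost every $s$. Distinct points give non-proportional measures, and the diagonal is $m$-null. This contradicts $\lambda_s=\lambda_t$ for almost every $(s,t)$. Hence $m$ is not transitive. In particular, the hypothesis $m=1_Mm_0$ cannot be dropped from Theorem 12.

## 5. Conclusion

For symmetric σ-finite mapping systems on standard Borel spaces, finite approximability is the exact condition under which all positive definite converging evaluation systems yield positive definite kernels. For restrictions of transitive systems it amounts to transitivity and amenability. The second requirement is automatic for countably many parts, which explains its absence from Theorem 2.

The kernel constructed in Lemma 10 is measurable for the completion of $m$, but need not be Borel. Borel test kernels suffice in the setting of Theorem 12. We have not determined the exact criterion for arbitrary systems when only Borel integrands are admitted.

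## Appendix A. A proof of Lemma 15

We use a convexity argument in the style of Day (1957). It produces a Hardy inequality on almost every class, from which we build the kernel.

*Step 1: an energy inequality.* Choose a $\mu$-integrable Borel function $\omega:D\to(0,1]$, and define

$$w(s,t)=\omega(s)\omega(t)\min\{1,p(s,t),p(t,s)\},\qquad a(s)=\int w(s,t)\,\lambda_s(dt).$$

Then $w$ is symmetric and strictly positive on $R$, and $0<a\le\omega$. For Borel $\xi:R\to\mathbb R$, put

$$\rho_\xi(s)=\|\xi(s,\cdot)\|^2_{L^2(\lambda_s)},\qquad E(\xi)=\frac12\int w(s,t)\,\|\xi(s,\cdot)-\xi(t,\cdot)\|^2_{L^2(\lambda_s)}\,dm.$$

We consider only those $\xi$ with $\rho_\xi\in L^1(a\mu)$. They satisfy $E(\xi)\le2\int\rho_\xi a\,d\mu<\infty$.

The pairs $(\rho_\xi,\tau)$ with $\tau\ge E(\xi)$ form a convex cone in $L^1(a\mu)\oplus\mathbb R$. Indeed, $\zeta=(\xi^2+\eta^2)^{1/2}$ satisfies $\rho_\zeta=\rho_\xi+\rho_\eta$, and the triangle inequality in $\mathbb R^2$ gives $E(\zeta)\le E(\xi)+E(\eta)$.

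Suppose that $(1,0)$ lies in the closure of this cone. Passing to a subsequence, we find $\xi_n$ with $\rho_{\xi_n}\to1$ $\mu$-almost everywhere and $\|\xi_n(s,\cdot)-\xi_n(t,\cdot)\|\to0$ $m$-almost everywhere. Replace $\xi_n(s,\cdot)$ by $|\xi_n(s,\cdot)|/\sqrt{\rho_{\xi_n}(s)}$ where $0<\rho_{\xi_n}(s)<\infty$, and by $\sqrt{p(s,\cdot)}$ elsewhere. These functions make the presentation amenable, contrary to the hypothesis.

We can therefore separate $(1,0)$ strictly from the cone. There are a bounded Borel function $V$ and a constant $c$ with $\int Va\,d\mu>0$ and $cE(\xi)\ge\int V\rho_\xi a\,d\mu$ for all $\xi$. Dividing $V$ by $\max(c,1)$, we obtain

$$E(\xi)\ge\int V\rho_\xi\,a\,d\mu,\qquad\int Va\,d\mu>0.\tag{5}$$

*Step 2: passing to single classes.* On $H_u=L^2(a\lambda_u)$, define

$$Q_u(f,f')=\int(1-V)ff'a\,d\lambda_u-\iint w(s,t)f(s)f'(t)\,\lambda_u(ds)\lambda_u(dt).$$

This symmetric form is bounded, by the Cauchy–Schwarz inequality. Both $H_u$ and $Q_u$ depend only on the class of $u$. By symmetry of $m$ and $m^{(3)}$, the first inequality in (5) reads

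$$\int Q_u\big(\xi(\cdot,u),\xi(\cdot,u)\big)\,\mu(du)\ge0.$$

For $f\in\mathcal D$, put $f_u(s)=f(s)\sqrt{p(u,s)/a(s)}$. For Borel $U\subseteq D$ with $\mu(U)<\infty$, the function $\xi(s,u)=1_U(u)f_u(s)$ is admissible, because

$$\int\rho_\xi a\,d\mu=\int_U\int f^2\,dP_u\,\mu(du)<\infty.$$

Hence the Borel set $D_0=\{u:Q_u(f_u,f_u)\ge0\text{ for all }f\in\mathcal D\}$ is conull. The map $f\mapsto f_u$ extends to a unitary from $L^2(P_u)$ onto $H_u$. By density, $Q_u$ is positive semidefinite for every $u\in D_0$.

*Step 3: the kernel.* Put $b_s(v)=w(s,v)/a(v)$. Then

$$\int b_s(v)\,\lambda_v(ds)=1\quad\text{for every }v\in D,\tag{6}$$

and, since $w(s,v)\le\omega(v)$,

$$\int\|b_s\|_{H_s}^2\,\mu(ds)=\int\frac{w(s,v)^2}{a(v)}\,dm(s,v)\le\int\omega\,d\mu<\infty.$$

Thus $D_1=\{s\in D_0:b_s\in H_s\}$ is Borel and conull. Define $k(s,t)=Q_s(b_s,b_t)$ on $R\cap D_1^2$, and $k=0$ elsewhere. This Borel kernel is positive definite on each class and vanishes between classes, so it is positive definite. Finally,

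$$\begin{aligned}
\int k\,dm&=\int(1-V(v))\,a(v)\,b_s(v)b_t(v)\,dm^{(3)}-\int w(v,v')\,b_s(v)b_t(v')\,dm^{(4)}\\
&=\int(1-V)a\,d\mu-\int w\,dm\\
&=-\int Va\,d\mu<0.
\end{aligned}$$

For the second equality, we integrated first over $s$ and $t$ and used (6). The same calculation with absolute values shows that both integrals converge absolutely and that $k$ is $m$-integrable. Truncation yields a Borel test kernel with negative integral. ∎
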